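# First-Order Methods for $\ell_p$-Structured Weak Minty Problems: The Optimal Exponent Depends on $\rho$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vyas and Bullins (2026) study operators that satisfy a second-order weak Minty condition with parameter $\rho$. For $2\le p\le3$, they use Jacobians to reach an $\epsilon$-stationary point in $\ell_p$-geometry in $O(\epsilon^{-p/2})$ steps. We ask what the same problem costs when only values of the operator are available. For Lipschitz operators with $L_2$-Lipschitz Jacobian, every $2\le p<\infty$, and all sufficiently small $\rho^2L_2>0$, we show that the dimension-free complexity of deterministic first-order methods has exponent
$$\frac{p+1}{2}+\Theta_p\big((\rho^2L_2)^{1/3}\big).$$
A polynomial rate is therefore possible without Jacobians, but the weak Minty parameter then enters the exponent of $1/\epsilon$. This happens already in Euclidean geometry.

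## 1 Introduction

Equilibrium and min-max problems are commonly written as variational inequalities. Without constraints, the task is to find a zero of an operator $F:\mathbb R^d\to\mathbb R^d$. In $\ell_p$-geometry, the approximate goal is $\|F(z)\|_q\le\epsilon$, where $q=p/(p-1)$.

Some structure is needed to make this tractable. Under the Minty condition (MVI), Diakonikolas et al. (2021) reach the goal with $O(\epsilon^{-p})$ evaluations of a Lipschitz operator, for $p\ge2$. Vyas and Bullins (2026) relax the condition to an $s^{th}$-order weak-MVI condition, which for $s=2$ reads
$$\langle F(z),z-z^*\rangle\ \ge\ -\frac\rho2\,\|F(z)\|_q^{3/2}.\tag{1.1}$$
They give the rate $O(\epsilon^{-p/2})$ when $2\le p\le3$, the Jacobian is $L_2$-Lipschitz, and the scale-free quantity
$$\theta:=(\rho^2L_2)^{1/3}$$
is below a constant. Each of their steps uses the whole Jacobian, which costs $d$ evaluations to estimate by finite differences.

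This raises a question: *can first-order methods handle (1.1) at a dimension-free cost, and what is that cost?* Near a solution, (1.1) permits much larger violations than the usual weak-MVI condition, which has exponent $2$. The usual extragradient analysis therefore does not apply for any $\rho>0$.

In the results above, $\rho$ decides whether a method works and affects its constants. We show that for first-order methods under (1.1), it also determines the rate.

### 1.1 Our Contributions

**Upper bound.** For every $2\le p<\infty$ and $0<\theta\le\theta_p$, we give a deterministic method that uses $O(\epsilon^{-(p+1)/2-C_p\theta})$ values of $F$ (Theorem 3.4). To our knowledge, no dimension-free first-order guarantee was known under (1.1), even for $p=2$. For MVI problems with Lipschitz Jacobian, the method lowers the exponent $p$ of Diakonikolas et al. to any number above $(p+1)/2$.

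**Lower bound.** Every deterministic first-order method needs $\Omega(\epsilon^{-(p+1)/2-c_p\theta})$ values, where $c_p>0$ (Theorem 4.2). Hence the limiting exponent $(p+1)/2$ and the order $\rho^{2/3}$ of the correction are both sharp.

| | Oracle | Range | Oracle calls |
|---|---|---|---|
| Diakonikolas et al. (2021) | $F$ | $\rho=0$, $p\ge2$ | $O(\epsilon^{-p})$ |
| Vyas and Bullins (2026), $s=2$ | $F,\nabla F$ | small $\theta$, $2\le p\le3$ | $O(\epsilon^{-p/2})$ |
| **Theorem 3.4** | $F$ | $0<\theta\le\theta_p$, $p\ge2$ | $O(\epsilon^{-(p+1)/2-C_p\theta})$ |
| **Theorem 4.2** | $F$ | $0<\theta\le1$, $p\ge2$ | $\Omega(\epsilon^{-(p+1)/2-c_p\theta})$ |

*Table 1: Rates under (1.1). The first row does not need a Lipschitz Jacobian, and the second does not need a Lipschitz operator.*

### 1.2 Additional Related Works

For the Euclidean weak-MVI condition with exponent $2$, Pethick et al. (2022) and Alacaoglu et al. (2024) enlarge the admissible range of $\rho$, and Tyurin et al. (2026) give guarantees that use full Jacobians. Lin and Jordan (2024) analyze higher-order methods under MVI. Anagnostides et al. (2025) obtain a complexity under MVI that is polynomial in $d$ and $\log(1/\epsilon)$.

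Our method follows the plan of Carmon et al. (2017) for non-convex minimization: a fast local solver either succeeds or exposes negative curvature, which is then exploited. The outer loop is a hyperplane projection method in the style of Solodov and Svaiter (1999). The local solver is motivated by Matignon's (1996) stability theorem for fractional dynamics. It combines delayed feedback (Pyragas, 1992), a reflected step (Malitsky, 2015), and coordinatewise adaptive weights (Duchi et al., 2011; Ene et al., 2021). Its analysis uses the translation-invariant Haar decomposition (Coifman and Donoho, 1995).

The lower bound uses resisting oracles and zero-chains (Nemirovsky, 1992; Carmon et al., 2020). It also relies on two classical facts. The shape of a spectrum governs Krylov methods (Driscoll et al., 1998; see Azizian et al., 2020, for games), and corners change the exponents in polynomial inequalities (Szegő, 1925).

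## 2 Preliminaries

Throughout, $2\le p<\infty$ and $q=p/(p-1)$. For a matrix, $\|A\|$ is the operator norm from $\ell_p$ to $\ell_q$. The letter $C$ denotes constants that depend only on $p$ and may change from line to line.

**Assumption 1 (Second-order weak-MVI).** There is a point $z^*$ with $F(z^*)=0$ and $\|z^*-z_0\|_p\le D$ such that (1.1) holds for all $z\in\mathbb R^d$.

**Assumption 2 (Smoothness).** For all $z,z'$, we have $\|\nabla F(z)\|\le L_1$ and $\|\nabla F(z)-\nabla F(z')\|\le L_2\|z-z'\|_p$.

**Definition 2.1 (First-order method).** A first-order method knows $d,p,z_0,D,L_1,L_2,\rho,\epsilon$. It makes deterministic, adaptive queries to exact values of $F$, and it must output an *$\epsilon$-stationary point*, meaning $\|F(z)\|_q\le\epsilon$. Only evaluations of $F$ are counted.

We state our bounds in terms of
$$\mathcal R=\frac{L_2D^2}{\epsilon},\qquad \mathcal K=\frac{L_1^2}{L_2\,\epsilon}.$$

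**Definition 2.2 (Bregman divergence).** With $\Phi(z)=\|z-z_0\|_p^p$, let $\omega(a,b)=\Phi(a)-\Phi(b)-\langle\nabla\Phi(b),a-b\rangle$.

Integrating the standard scalar inequality $(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$ gives
$$\omega(a,b)\ge2^{2-p}\|a-b\|_p^p.\tag{2.1}$$

**Definition 2.3 (Mixed norms).** For a finite sequence $x=(x_t)$ in $\mathbb R^d$, let $\|x\|_{p,2}=\|(\sum_tx_t^2)^{1/2}\|_p$, with squares and roots taken coordinatewise. Define $\|x\|_{q,2}$ in the same way.

For independent uniform signs $\xi_t$, Khintchine's inequality in each coordinate gives
$$\mathbb E\Big\|\sum_t\xi_tx_t\Big\|_p^p\le p^{p/2}\|x\|_{p,2}^p,\qquad 2^{-q/2}\|x\|_{q,2}^q\le\mathbb E\Big\|\sum_t\xi_tx_t\Big\|_q^q\le\|x\|_{q,2}^q.\tag{2.2}$$
Since $q\le p$, these imply the Marcinkiewicz–Zygmund bound
$$\|(Ax_t)_t\|_{q,2}\le\sqrt{2p}\,\|A\|\,\|x\|_{p,2}.\tag{2.3}$$

## 3 Upper Bounds in $\ell_p$-Geometry

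The parameter $\theta$ plays the role of an angle. Young's inequality gives
$$\theta\|g\|_q\|h\|_p\le\tfrac23\rho\|g\|_q^{3/2}+\tfrac13L_2\|h\|_p^3.$$
So the slack in (1.1) and the Taylor error can together hide a direction $h$ in which the Jacobian $A$ has $\langle Ah,h\rangle\approx-\theta\|Ah\|_q\|h\|_p$. A local solver must tolerate this much non-monotonicity and report anything much worse.

### 3.1 Affine Operators

Fix $0<\eta\le1/16$ and an integer $J\ge1$, and put
$$T=2^J,\qquad\sigma=1-2\eta,\qquad\alpha_k^2=\eta(2\sigma)^{J-k}\quad(0\le k\le J).$$
A *signal* is a function $y:\mathbb Z\to\mathbb R$ that vanishes outside $\{1,\dots,T\}$. Its truncations $y_{\le t}$ and $y_{\ge t}$ set all other entries to zero. Let
$$(\Delta_ky)(t)=y(t)-y(t-2^k),\qquad N_k(y)=\alpha_k\|\Delta_ky\|_{\ell_2(\mathbb Z)}.$$
For $1\le t\le T$, define weights
$$w_k(t)=\max_{1\le s\le t}N_k(y_{\le s})^{p-2},\qquad c_k(t)=w_k(t)+\eta\sum_{j<k}\sigma^{k-j}c_j(t).$$
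Here $0^0=1$, and both weights are zero for $t\le0$. The *feedback* of $y$ is
$$H[y](t)=\sum_{k=0}^J\alpha_k^2\,\Delta_k(c_ky)(t),\qquad1\le t\le T.$$

The value $H[y](t)$ depends only on $y(1),\dots,y(t)$. As a function of $y(t)$ it is continuous. It is also onto $\mathbb R$, because all weights are nonnegative and $c_0(t)\ge(\alpha_0|y(t)|)^{p-2}$. An equation $H[y](t)=a$ can therefore always be solved for $y(t)$, and we take its smallest solution.

Let $S$ be the cyclic shift on $\{1,\dots,T\}$, so $(Sy)(t)=y(t-1)$ with indices modulo $T$. Define
$$E_k=2^{-k}\sum_{0\le s<2^k}S^s,\qquad B_k=\tfrac12(I-S^{2^k})E_k\quad(k<J),\qquad B_J=E_J.$$

The following inequality is the main tool. Its constant does not depend on $\eta$ or $J$.

**Lemma 3.1.** *Every signal $y$ satisfies*
$$\sum_{k=0}^JN_k(y)^p+\sum_{k=0}^J\Big(\frac{\eta}{\alpha_k}\|E_kH[y]\|_2\Big)^q\le C\,\langle H[y],y\rangle .$$

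*Proof (Sketch).* Write $c_ky$ as a nonnegative combination of truncations of $y$. This turns $\langle H[y],y\rangle$ into a sum of squares. The recursion for $c_k$ makes the squares at scale $k$ control the feedback from all finer scales, at the cost of one factor $1/\eta$. The full proof is in Appendix A.1. ∎

For sequences in $\mathbb R^d$, all these operations act on each coordinate separately. Put $\Lambda=201\cdot8^p$. Let $M$ be a large constant depending only on $p$, fixed in Appendix A.2, and let $\theta_p=1/(16M)$.

> **Algorithm 1: DELAY**
>
> **Input:** $b\in\mathbb R^d$, an oracle for $h\mapsto Ah$, a bound $\kappa\ge\max\{1,\|A\|\}$, and $0<\theta\le\theta_p$.
>
> **Initialize:** $\eta=M\theta$; $J$ is the least integer with $\eta(2\sigma)^J\ge M^2\kappa$; $y_{-1}=y_0=0$.
>
> 1. For $t=1,\dots,T$, solve $H[y](t)=-b/\sqrt{\eta T}-A(2y_{t-1}-y_{t-2})$ for $y_t$, and query $Ay_t$.
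> 2. If some signed sum $h=\sum_t\pm(B_ky)_t$ with $k<J$ satisfies (3.1), return it.
> 3. Otherwise return $h=\sqrt{\eta/T}\,\sum_ty_t$.

Step 2 is a finite search. It needs no queries, since $A$ is known on the span of the $y_t$.

**Theorem 3.2.** *Algorithm 1 makes at most $2(M\kappa/\theta)^{1+5M\theta}$ queries. Its output satisfies either*
$$h\ne0\quad\text{and}\quad\langle Ah,h\rangle\le-18\theta\,(\|Ah\|_q+\|h\|_p)\,\|h\|_p,\tag{3.1}$$
*or, with $g=b+Ah$,*
$$\langle g,h\rangle+\Lambda\theta\,(\|h\|_p^p+\|g\|_q^q)\le\theta/\Lambda.\tag{3.2}$$

*Proof (Sketch).* Split the pairing between iterates and operator values over the bands $B_0,\dots,B_J$. By Lemma 3.1, the total is negative by a definite margin, up to a small error. If a band $k<J$ is responsible, some choice of signs gives (3.1). Otherwise the mean gives (3.2). The full proof is in Appendix A.2. ∎

### 3.2 Weak-MVI

Fix a center $z$. Call $y$ a *cutting point* for $z$ if
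$$\langle F(y),z-y\rangle\ge\rho\|F(y)\|_q^{3/2}.$$
Call $y$ *$r$-good* for $z$ if
$$\|y-z\|_p\le r,\qquad\|F(y)\|_q\le L_2r^2/\theta,\qquad\langle F(y),y-z\rangle\le L_2r^3.$$
A cutting point separates $z$ from $z^*$. A good point is a base from which a direction satisfying (3.1) leads to a cutting point.

**Lemma 3.3.** *Let Assumption 2 hold and $0<\theta\le\theta_p$, and put $\kappa=1+\theta L_1/(L_2r)$. Given an $r$-good point for $z$, one can find a cutting point or an $(r/2)$-good point for $z$, together with its operator value, using at most $2(M\kappa/\theta)^{1+5M\theta}+3$ evaluations.*

The procedure and its proof are in Appendix A.3.

> **Algorithm 2: $\ell_p$-CUT**
>
> Stop as soon as an evaluated point is $\epsilon$-stationary, and return it. For $k=0,1,\dots$:
>
> 1. Set $r=\sqrt{\theta\|F(z_k)\|_q/L_2}$, so that $z_k$ is $r$-good for itself.
> 2. Apply Lemma 3.3 repeatedly, halving $r$ each time, until it returns a cutting point $y$ for $z_k$.
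> 3. Set $z_{k+1}=\arg\min_z\{\omega(z,z_k):\ \langle F(y),y-z\rangle\ge-\tfrac\rho2\|F(y)\|_q^{3/2}\}$.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold with $0<\theta\le\theta_p$, and let $\mathcal R,\mathcal K\ge2$. With $C_p=5M/2$, Algorithm 2 returns an $\epsilon$-stationary point after*
$$O_{p,\theta}\Big(\mathcal R^{p/2}\big(\mathcal K^{1/2+C_p\theta}+\log\mathcal R\big)\Big)$$
*evaluations of $F$.*

*Proof.* The halfspace in step 3 contains $z^*$ by (1.1). Since $y$ is a cutting point, every $z$ in that halfspace satisfies $\langle F(y),z_k-z\rangle\ge\frac\rho2\|F(y)\|_q^{3/2}$. As $\|F(y)\|_q>\epsilon$, Hölder's inequality gives $\|z_{k+1}-z_k\|_p\ge\rho\sqrt\epsilon/2$.

The Pythagorean inequality for Bregman projections and (2.1) now yield
$$\omega(z^*,z_{k+1})\le\omega(z^*,z_k)-2^{2-p}(\rho\sqrt\epsilon/2)^p.$$
Since $\omega(z^*,z_0)\le D^p$, there are at most $(4D/(\rho\sqrt\epsilon))^p=(16\mathcal R/\theta^3)^{p/2}$ projections.

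By (2.1) we also have $\|z_k-z^*\|_p\le2D$, so $\|F(z_k)\|_q\le2L_1D=2\epsilon\sqrt{\mathcal{RK}}$. Lemma 3.3 is called only while $L_2r^2/\theta>\epsilon$, because otherwise the good point is already $\epsilon$-stationary. Each iteration therefore makes $O(\log(\mathcal{RK}))$ calls. Along these calls, $\kappa-1$ doubles and stays below $\sqrt{\theta\mathcal K}$. Summing their costs proves the theorem. ∎

An MVI problem satisfies (1.1) for every $\rho>0$. Under Assumption 2, it can therefore be solved with $O(\epsilon^{-(p+1)/2-\tau})$ evaluations for any fixed $\tau>0$.

If $\nabla F(z_k)$ is available, the products in Algorithm 1 need no queries. Each iteration then uses one Jacobian and logarithmically many values, so the exponent falls to $p/2$ throughout $0<\theta\le\theta_p$. The next section shows that first-order methods cannot avoid the remaining factor.

## 4 Lower Bounds in $\ell_p$-Geometry

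We begin with a hard linear system. Its matrix has spectrum on two segments that lean into the left half-plane.

**Lemma 4.1.** *Let $0<\vartheta\le1/2$, $\kappa\ge10$, and $m=\lfloor\frac12(\kappa/5)^{1+2\vartheta/\pi}\rfloor$. There are $n_0\le2m+4$, a matrix $A\in\mathbb R^{n_0\times n_0}$, and a vector $w$ with the following properties.*

*(a) For all $x$ and all $\phi\ge0$,*
$$\|Ax\|_2\le\kappa\|x\|_2,\qquad\langle Ax,x\rangle\ge-\vartheta\|Ax\|_2\|x\|_2,\qquad\|Ax+\phi x\|_2\ge\tfrac12\|x\|_2 .$$

*(b) $Ae_j\in\operatorname{span}(e_1,\dots,e_{j+1})$ for all $j<n_0$.*

*(c) $w_1=1$ and $\|w\|_2\le30$. The vector $v=A^\top w$ has $\|v\|_2\le15$ and $v_1=\dots=v_m=0$.*

Since $\langle v,x\rangle-1=\langle w,Ax-e_1\rangle$, every approximate solution of $Ax=e_1$ has $\langle v,x\rangle\approx1$. On the other hand, $\langle v,x\rangle$ vanishes during the first $m$ Krylov steps. The proof is in Appendix B.1.

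**Theorem 4.2.** *There is $c_p>0$ with the following property. Let $0<\theta\le1$, and let $\mathcal R,\mathcal K$ exceed a constant depending on $p$ and $\theta$. In some dimension polynomial in $\mathcal R$ and $\mathcal K$, every first-order method needs*
$$\Omega_{p,\theta}\big(\mathcal R^{p/2}\,\mathcal K^{1/2+c_p\theta}\big)$$
*evaluations on some operator satisfying Assumptions 1 and 2.*

*Proof (Sketch).* The solution has $N\asymp\mathcal R^{p/2}$ hidden coordinates. Each becomes visible only after a new copy of the system in Lemma 4.1 has been solved, and at most three copies can be worked on at once. A term that behaves like $\|h\|_2h$ converts the angle bound in (a) into (1.1), with $\vartheta$ proportional to $\theta$. The full proof is in Appendices B.2 and B.3. ∎

## 5 Conclusion

Under the second-order weak-MVI condition with small $\theta$, the optimal first-order exponent is $(p+1)/2+\Theta_p(\theta)$, while Jacobians allow the exponent $p/2$. The advantage of second-order information is thus a power of $1/\epsilon$ that depends on $\rho$.

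Several questions remain. The constants $c_p$ and $C_p$ do not match, and at $\rho=0$ we prove only an upper bound. The lower bound concerns deterministic methods and general operators, so it does not cover randomized methods or the special structure of min-max problems. Finally, our results count exact evaluations, and we make no claim about arithmetic cost.

# Appendix

## A Proofs for the Upper Bound

We first record some facts about the filters. For a signal $x$, let $\bar\Delta_jx$ be the restriction of $\Delta_jx$ to $\{1,\dots,T\}$. Then
$$(I-S^{2^j})x=\bar\Delta_jx+e,$$
where $e(t)=(\Delta_jx)(t+T)$ is supported on $1\le t\le2^j$. Hence $\|(I-S^{2^j})x\|_2\le\sqrt2\|\Delta_jx\|_2$ and $\|e\|_1\le2^{j/2}\|\Delta_jx\|_2$.

The identity $2^kE_k(I-S)=I-S^{2^k}$ gives $E_k(I-S^{2^j})=2^{j-k}E_j(I-S^{2^k})$. Each $E_k$ is a contraction in $\ell_2$, and $\|E_ke\|_2\le2^{-k/2}\|e\|_1$. Therefore
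$$\|E_k\bar\Delta_jx\|_2\le\sqrt2\,2^{j-k}\|\Delta_kx\|_2+2^{(j-k)/2}\|\Delta_jx\|_2\qquad(j\le k).\tag{A.1}$$

Since $E_{k+1}=\frac12(I+S^{2^k})E_k$, the parallelogram identity gives the first statement below. The second follows from the definitions, using $\|\Delta_Jx\|_2=\sqrt2\|x\|_2$ when $k=J$:
$$\langle x,y\rangle=\sum_{k=0}^J\langle B_kx,B_ky\rangle,\qquad\|B_kx\|_2\le\min\{\|E_kx\|_2,\|\Delta_kx\|_2\}.\tag{A.2}$$

### A.1 Proof of Lemma 3.1

Assume $y\ne0$.

**Step 1: a sum of squares.** For a nondecreasing weight $c$ with $c(0)=0$, put $\dot c(t)=c(t)-c(t-1)$ and
$$\mathcal E_k(c)=\sum_{t=1}^T\dot c(t)\,N_k(y_{\ge t})^2.$$
This quantity is nonnegative and linear in $c$.

We have $cy=\sum_t\dot c(t)y_{\ge t}$. Since $\Delta_ky_{\ge t}$ vanishes before time $t$,
$$\langle\Delta_ky_{\ge t},y\rangle=\langle\Delta_ky_{\ge t},y_{\ge t}\rangle=\tfrac12\|\Delta_ky_{\ge t}\|_2^2.$$
With $P_k=\mathcal E_k(c_k)$, it follows that
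$$\sum_kP_k=2\langle H[y],y\rangle,\qquad P_k\ge\mathcal E_k(w_k).$$
The triangle and Cauchy–Schwarz inequalities also give
$$N_k(cy)\le\sqrt{c(T)\,\mathcal E_k(c)}.\tag{A.3}$$

**Step 2: the first sum.** Fix $k$ and put $N=N_k(y)$. Let $t_1$ be the first time with $N_k(y_{\le t_1})\ge N/2$. For $t\le t_1$, we have $N_k(y_{\ge t})\ge N-N_k(y_{\le t-1})\ge N/2$. Thus
$$P_k\ge w_k(t_1)N^2/4\ge(N/2)^p.$$
Summing over $k$ bounds the first sum in the lemma.

**Step 3: the weights.** Let $\nu=p/(p-2)$, with $\nu=\infty$ if $p=2$. We claim that $w_k(T)\le CP_k^{1/\nu}$. This is trivial for $p=2$.

Let $p>2$ and $\bar N=\max_sN_k(y_{\le s})$. It suffices to show $\bar N^p\le CP_k$. If $\bar N\le8N$, this follows from Step 2, so suppose $\bar N>8N$.

The signal $y_{\le t}$ equals $y-y_{\ge t}$ plus the single entry $y(t)$. That entry has $N_k$-norm $\sqrt2\alpha_k|y(t)|\le\sqrt2N_k(y_{\ge t})$. Hence
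$$N_k(y_{\le t})\le N+3N_k(y_{\ge t}).$$
Consider the times at which $w_k$ increases to a value of at least $(\bar N/2)^{p-2}$. At each of them $N_k(y_{\le t})\ge\bar N/2$, so $N_k(y_{\ge t})\ge\bar N/8$. The increments of $w_k$ at these times total at least $(1-2^{2-p})\bar N^{p-2}$. Thus $P_k\ge(1-2^{2-p})\bar N^p/64$, which proves the claim.

Since $\eta\sum_{l\ge1}\sigma^l\le1/2$, Young's convolution inequality applied to the recursion for $c_k$ gives
$$\|(c_k(T))_k\|_\nu\le2\|(w_k(T))_k\|_\nu\le C\Big(\sum_kP_k\Big)^{1/\nu}.$$
Put $n_k=\sqrt{c_k(T)P_k}$. Hölder's inequality with $\frac1q=\frac1{2\nu}+\frac12$ yields
$$\|(n_k)_k\|_q\le C\Big(\sum_kP_k\Big)^{1/q}.\tag{A.4}$$

**Step 4: the second sum.** Note that $2^j\alpha_j^2=\sigma^{k-j}2^k\alpha_k^2$. For $j\le k$, (A.1) and (A.3) give
$$\frac{\alpha_j^2}{\alpha_k}\|E_k\bar\Delta_j(c_jy)\|_2\le\sqrt2\,\sigma^{k-j}\sqrt{c_j(T)\mathcal E_k(c_j)}+\sigma^{(k-j)/2}n_j.$$
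For $j>k$, the left side is at most $(\alpha_j/\alpha_k)n_j\le\sigma^{(j-k)/2}n_j$, because $2\sigma^2\ge1$.

Let $\hat c_k=\sum_{j\le k}\sigma^{k-j}c_j=c_k+(c_k-w_k)/\eta$. The function $(2/\eta)c_k-\hat c_k$ is nondecreasing and vanishes at $0$. By Cauchy–Schwarz,
$$\sum_{j\le k}\sigma^{k-j}\sqrt{c_j(T)\mathcal E_k(c_j)}\le\sqrt{\hat c_k(T)\mathcal E_k(\hat c_k)}\le\frac2\eta\,n_k.$$
Therefore
$$\alpha_k^{-1}\|E_kH[y]\|_2\le\frac3\eta\,n_k+\sum_j\sigma^{|k-j|/2}n_j.$$
Since $\sqrt\sigma\le1-\eta$, the kernel $\sigma^{|l|/2}$ has sum at most $2/\eta$. The right side thus has $\ell_q$-norm in $k$ at most $(5/\eta)\|(n_k)_k\|_q$. Now (A.4) finishes the proof. ∎

### A.2 Proof of Theorem 3.2

By the choice of $J$, we have $(2\sigma)^{J-1}<M\kappa/\theta$. For $\eta\le1/16$, also $1/\log_2(2\sigma)\le1+5\eta$. These give the bound on the number $T$ of queries.

In the rest of the proof, $C$, $a_1$ and $a_2$ do not depend on $M$.

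**Step 1: an inequality summed over bands.** Let $P=\sum_t\langle H[y](t),y_t\rangle\ge0$. For $1\le t\le T$, put
$$g_t=b/\sqrt{\eta T}+Ay_t,\qquad x_t=A(y_t-y_{t-1}).$$
The update rule says that $(g_t)_t=-H[y]+\bar\Delta_0x$.

Summing Lemma 3.1 over coordinates and applying (2.3) gives
$$\|\Delta_0y\|_{p,2}\le CP^{1/p}/\alpha_0,\qquad\|x\|_{q,2}\le C\kappa P^{1/p}/\alpha_0.$$
Recall that $\kappa/\alpha_0^2\le M^{-2}$. Summation by parts, with $y_{T+1}=0$, gives for large $M$
$$\sum_t\langle g_t,y_t\rangle=-P-\sum_t\langle x_t,y_{t+1}-y_t\rangle\le-P+\frac{CP^{2/p}}{M^2}\le-\frac P2+\frac C{M^2}.\tag{A.5}$$

Let $Y_k=\alpha_k\|B_ky\|_{p,2}$ and $G_k=(\eta/\alpha_k)\|B_k(g_t)_t\|_{q,2}$. By (A.1),
$$\frac\eta{\alpha_k}\|E_k\bar\Delta_0x\|_{q,2}\le\frac{5\eta\,2^{-k/2}}{\alpha_k}\|x\|_{q,2}\le\eta\,\sigma^{k/2}\,\frac{CP^{1/p}}{M^2}.$$
Moreover, $\sum_k\eta\sigma^{k/2}\le1$ and $P^{q/p}\le1+P$. Together with (A.2) and Lemma 3.1, this gives
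$$\sum_k(Y_k^p+G_k^q)\le C(P+M^{-2}).$$
Combine this with (A.5) and the identity in (A.2). For some $a_1=a_1(p)\in(0,1]$,
$$\sum_{k=0}^J\Xi_k\le\frac C{M^2},\qquad\text{where}\quad\Xi_k=\langle B_k(g_t)_t,B_ky\rangle+a_1(Y_k^p+G_k^q).$$
Put $\delta=1/(3\Lambda M)$ and $\delta_k=\delta(2\sigma)^{k-J}$. Take $M$ large enough that $C/M^2\le\delta$.

**Step 2: some $k<J$ has $\Xi_k<-\delta_k$.** The filter $B_k$ annihilates constants, so $B_k(g_t)_t=AB_ky$. For $h=\sum_t\xi_t(B_ky)_t$ with random signs, $\mathbb E\langle Ah,h\rangle=\langle AB_ky,B_ky\rangle$.

Let $a_2=a_1p^{-p/2}$, $Y=\alpha_k\|h\|_p$ and $G=\eta\|Ah\|_q/\alpha_k$. By (2.2), some choice of signs satisfies
$$-\langle Ah,h\rangle>a_2(Y^p+G^q)+\delta_k.$$
In particular $h\neq0$. Young's inequality gives
$$Y^p+G^q\ge YG=M\theta\|Ah\|_q\|h\|_p,$$
$$Y^p+\delta_k\ge\delta_k^{1-2/p}Y^2\ge\delta^{1-2/p}\eta\|h\|_p^2\ge\frac{M^{2/p}}{3\Lambda}\,\theta\|h\|_p^2.$$
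If $a_2M^{2/p}\ge108\Lambda$, averaging the two resulting lower bounds on $-\langle Ah,h\rangle$ proves (3.1). The search in the algorithm therefore succeeds.

**Step 3: no such $k$ exists.** Then $\Xi_J\le\delta+\sum_{k<J}\delta_k\le3\delta$. The filter $B_J$ replaces a sequence by its mean. For $h=\sqrt{\eta/T}\sum_ty_t$ and $g=b+Ah$, we obtain
$$\eta\,\Xi_J=\langle g,h\rangle+a_1M\theta(\|h\|_p^p+\|g\|_q^q)\le3\delta\eta=\theta/\Lambda.$$
Since $a_1M\ge\Lambda$, this implies (3.2). ∎

### A.3 Proof of Lemma 3.3

**Rescaling.** Let $\tilde F(h)=\theta F(z+rh)/(L_2r^2)$. Its Jacobian is $\theta$-Lipschitz and has norm at most $\kappa-1$. In these coordinates:

- The given point $z+rh_0$ satisfies $\|h_0\|_p\le1$, $\|\tilde F(h_0)\|_q\le1$ and $\langle\tilde F(h_0),h_0\rangle\le\theta$.
- The point $z+rh$ is $(r/2)$-good if $\|h\|_p\le\frac12$, $\|\tilde F(h)\|_q\le\frac14$ and $\langle\tilde F(h),h\rangle\le\frac\theta8$.
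- The point $z+rh$ is cutting if $\langle\tilde F(h),h\rangle\le-\theta\|\tilde F(h)\|_q^{3/2}$.

**Products from values.** Run Algorithm 1 with $b=\tilde F(0)$, and request one more product $Ah_0$. To answer the requests, maintain a Euclidean orthonormal basis $u_1,u_2,\dots$ of the span of the requested vectors. Set
$$Au_j=(\tilde F(su_j)-b)/s,\qquad s=1/(4d),$$
and extend by linearity. Each request costs at most one evaluation.

For the analysis, let $A$ equal $\nabla\tilde F(0)$ on the orthogonal complement of the final span. All answers are then exact products with this one matrix. Since $\|u_j\|_p\le1$,
$$\|(A-\nabla\tilde F(0))h\|_q\le\frac{\theta s}2\sum_j|\langle u_j,h\rangle|\le\frac\theta8\|h\|_p.$$
Thus $\|A\|\le\kappa$, Theorem 3.2 applies, and
$$\|\tilde F(h)-b-Ah\|_q\le\theta\max\{\|h\|_p,\tfrac14\}^2.\tag{A.6}$$
Write $Q(h)=\langle b+Ah,h\rangle$. By (A.6), $\|b+Ah_0\|_q\le2$ and $Q(h_0)\le2\theta$.

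**A test for cutting points.** Suppose that, for some $R\ge1$,
$$\|h\|_p\le2R,\qquad\|b+Ah\|_q\le3R^2,\qquad Q(h)\le-16\theta R^3.\tag{A.7}$$
The error in (A.6) is then at most $4\theta R^2\le R^2$. Hence $\|\tilde F(h)\|_q\le4R^2$ and $\langle\tilde F(h),h\rangle\le-8\theta R^3$, so $z+rh$ is cutting.

**Case 1: we have a vector $h$ satisfying (3.1).** Let $R=\max\{1,\|Ah\|_q/\|h\|_p\}$, and rescale $h$ so that $\|h\|_p=R$. Then $\|Ah\|_q\le R^2$ and $\langle Ah,h\rangle\le-18\theta R^3$. The average of $Q(h_0+h)$ and $Q(h_0-h)$ is
$$Q(h_0)+\langle Ah,h\rangle\le-16\theta R^3.$$
So one of $h_0\pm h$ satisfies (A.7).

In the remaining cases, the output $h$ satisfies (3.2). Put $Z=\|h\|_p^p+\|g\|_q^q$.

**Case 2: $Z\le8^{-p}$.** Then $\|h\|_p\le1/8$ and $\|g\|_q\le1/8$. By (A.6), $\|\tilde F(h)\|_q\le1/4$ and $\langle\tilde F(h),h\rangle\le\theta/\Lambda+\theta/128\le\theta/8$. So $z+rh$ is $(r/2)$-good.

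**Case 3: $Z>8^{-p}$.** Put $\bar Z=\max\{1,Z\}\le8^pZ$. By (3.2) and the choice of $\Lambda$, we have $Q(h)\le-200\theta\bar Z$.

The vector $h'=h-h_0$ satisfies $\|h'\|_p\le2\bar Z^{1/p}$ and $\|Ah'\|_q\le3\bar Z^{1/q}$, so $(\|Ah'\|_q+\|h'\|_p)\|h'\|_p\le10\bar Z$. If $\langle Ah',h'\rangle<-180\theta\bar Z$, then Case 1 applies to $h'$.

Otherwise take $\tau=\bar Z^{-1/q}\le1$. Then
$$Q(h_0+\tau h')=(1-\tau)Q(h_0)+\tau Q(h)-\tau(1-\tau)\langle Ah',h'\rangle\le2\theta-20\theta\tau\bar Z\le-18\theta.$$
Also $\|h_0+\tau h'\|_p\le1+\tau\|h\|_p\le2$ and $\|b+A(h_0+\tau h')\|_q\le2+\tau\|g\|_q\le3$. So (A.7) holds with $R=1$.

The procedure uses one evaluation for $b$, at most $T+1$ for the products, and one at the returned point. ∎

## B Proofs for the Lower Bound

The auxiliary notation of this appendix is independent of Appendix A.

### B.1 Proof of Lemma 4.1

Put $\alpha=\arcsin\vartheta$, $\beta=1-2\alpha/\pi$ and $\kappa'=\kappa/5$. Then $1\le m\le\frac12\kappa'^{1/\beta}$. Using principal branches, define
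$$\lambda(\zeta)=1-\kappa'\,\frac{(1-\zeta)^\beta(1+\zeta)^{2-\beta}}\zeta,\qquad0<|\zeta|\le1.$$
For $\zeta=e^{it}$ with $0<t<\pi$, the fraction has argument
$$\beta(t-\pi)/2+(2-\beta)t/2-t=-\beta\pi/2.$$
Hence the image $\Omega$ of the unit circle lies in $\{1+se^{\pm i(\pi/2+\alpha)}:0\le s\le4\kappa'\}$. Every $\mu\in\Omega$ therefore satisfies
$$|\mu|\le\kappa,\qquad\operatorname{Re}\mu\ge-\vartheta|\mu|,\qquad|\mu+\phi|\ge\cos\alpha\ge\tf12\quad(\phi\ge0).\tag{B.1}$$

**Claim.** If a polynomial $P$ of degree at most $m$ satisfies $|P(\mu)|\le|\mu|$ on $\Omega$, then $|P(0)|\le15$.

To prove it, consider
$$\psi(\zeta)=\frac{\zeta^mP(\lambda(\zeta))}{1+4\kappa'(1-\zeta)^\beta}.$$
Since $\operatorname{Re}(1-\zeta)^\beta\ge0$, the denominator has modulus at least $(1+4\kappa'|1-\zeta|^\beta)/\sqrt2$. On the unit circle, this is at least $|\lambda(\zeta)|/\sqrt2$. The function $\psi$ is analytic in the disk and continuous on its closure, so $|\psi|\le\sqrt2$ by the maximum principle.

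By the intermediate value theorem, $\lambda(\zeta_0)=0$ for some $\zeta_0\in(0,1)$. At this point $\kappa'(1-\zeta_0)^\beta\le1$, so $\zeta_0^m\ge1-m\kappa'^{-1/\beta}\ge1/2$. Thus $|P(0)|\le10|\psi(\zeta_0)|\le15$, which proves the claim.

Now consider linear functionals on the real polynomials of degree at most $m$. By the claim and the separation theorem, $P\mapsto P(0)$ lies in the convex hull of the compact set of functionals
$$P\mapsto15\operatorname{Re}(\xi P(\mu)/\mu),\qquad\mu\in\Omega,\quad|\xi|=1.$$
By Carathéodory's theorem, it is a convex combination of at most $m+2$ of them. Call their parameters $(\mu_l,\xi_l)$ and their weights $\pi_l$.

Identify $\mathbb C$ with $\mathbb R^2$, and let $A$ multiply the $l$-th complex coordinate by $\mu_l$. Property (a) follows from (B.1) and Cauchy–Schwarz. Put
$$b_l=\sqrt{\pi_l},\qquad w_l=15\sqrt{\pi_l}\;\overline{\xi_l/\mu_l}.$$
Then $\|b\|_2=1$, $\|w\|_2\le30$, $\|v\|_2=15$, and $\langle w,P(A)b\rangle=P(0)$. In particular, $\langle w,b\rangle=1$ and $v$ is orthogonal to $b,Ab,\dots,A^{m-1}b$.

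These $m$ vectors are independent. Otherwise their span would be invariant under the invertible matrix $A$ and would contain $A^{-1}b$, whereas $\langle v,A^{-1}b\rangle=1$. An orthogonal reduction of $A$ to Hessenberg form with $e_1=b$ now gives (b) and (c). ∎

### B.2 The hard operator

Fix $0<\vartheta\le1/36$, $\kappa\ge10$ and an integer $N\ge1$. Take $A,w,v,m$ from Lemma 4.1, and put $\delta=\vartheta^4/40000$.

The variables are $h=(h^1,\dots,h^N)\in\mathbb R^{Nn_0}$ and $u\in\mathbb R^N$. We use the norm $(\|h\|_2^p+\|u\|_p^p)^{1/p}$ and write $\|\cdot\|_*$ for its dual.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Define
$$a_k=\chi(1+u_k)^2,\qquad\Sigma_k=\sum_{j<k}a_j^p,\qquad s_k=a_k^{p/2}\chi(\Sigma_k-1),\qquad t_k=a_k^{p-1}\chi(\Sigma_k),$$
$$\phi=\frac{\kappa\|h\|_2}{\kappa+\|h\|_2},\qquad\Gamma=\chi\Big(2\sum_k\big(\langle v,h^k\rangle/\delta-s_k\big)^2\Big).$$
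The operator $G=(G_h,G_u)$ is
$$G_h^k=Ah^k+\phi h^k-\delta s_ke_1,\qquad G_u=-\delta^2\,\Gamma\,t.$$
It vanishes at $x^*=(0,2\cdot\mathbf 1)$.

Only indices with $\Sigma_k<3$ contribute to $s$, and $t_k^q=a_k^p$ whenever $\Sigma_k\le1$. Therefore
$$\|t\|_1\ge\|t\|_q^q\ge\min\Big\{1,\sum_ka_k^p\Big\}\ge\tfrac14\|s\|_2^2.\tag{B.2}$$
In particular $\|s\|_2\le2$.

**Lemma B.1.** *There is $C_0=C_0(p)\ge1$ such that, for all $x=(h,u)$:*

*(i) $\nabla G$ is bounded by $C_0\kappa$ and is $C_0$-Lipschitz.*

*(ii) If some $u_k=0$, then $\|G(x)\|_*\ge\delta^2$.*

*(iii) $\langle G(x),x-x^*\rangle\ge-4\vartheta^{3/2}\|G(x)\|_*^{3/2}$.*

*Proof of (i).* Let $I=\{k:\Sigma_k\le3\}$. This is an initial segment with $\sum_{k\in I}a_k^p\le4$. For $k\notin I$, both $s_k$ and $t_k$ vanish near $u$.

Let $\varsigma\in\{1,q,2\}$ and $\gamma=p/\varsigma\ge1$. The function $a_k^\gamma$ of $u_k$ is twice continuously differentiable, and both derivatives are bounded by $Ca_k^{\gamma-1}$. For directions $\xi,\xi'$ in the $\ell_p$ unit ball, Hölder's inequality gives
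$$\|(a_k^{\gamma-1}\xi_k\xi_k')_{k\in I}\|_\varsigma\le\|(a_k^{\gamma-1}\xi_k)_{k\in I}\|_\varsigma\le\|(a_k)_{k\in I}\|_p^{\gamma-1}\le4.$$
The case $\varsigma=1$ bounds the first two derivatives of each $\Sigma_k$ with $k\in I$. The other two cases and the product rule then show that $s:\ell_p\to\ell_2$ and $t:\ell_p\to\ell_q$ are bounded by $C$, together with their first two derivatives.

The function $y\mapsto\chi(2\|y\|_2^2)$ has bounded first and second derivatives. Those of $\Gamma$ are therefore at most $C/\delta$ and $C/\delta^2$, and those of $G_u$ are at most $C$.

Finally, $\phi h=\kappa^2\Psi(h/\kappa)$ with $\Psi(y)=\|y\|_2\,y/(1+\|y\|_2)$. The Jacobian of $\Psi$ is bounded and Lipschitz with absolute constants. This proves (i).

*Proof of (ii).* Write $f=\|G_h\|_2$. Lemma 4.1(a) gives
$$\|h\|_2\le2f+2\delta\|s\|_2.\tag{B.3}$$
If $f\ge\delta/100$, then (ii) holds. Suppose $f\le\delta/100$, so that $\phi\le\|h\|_2\le5\delta$. We have
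$$\langle v,h^k\rangle-\delta s_k=\langle w,\,G_h^k-\phi h^k\rangle.$$
The vector of these numbers has Euclidean norm at most $30(f+25\delta^2)\le\delta/2$. Hence
$$f\le\delta/100\quad\Longrightarrow\quad\Gamma=1.\tag{B.4}$$
If $u_k=0$, then $a_k=1$, and (B.2) gives $\|G_u\|_q\ge\delta^2$.

*Proof of (iii).* Since $t_k=0$ whenever $u_k\ge1$,
$$\langle G_u,u-2\cdot\mathbf 1\rangle\ge\delta^2\Gamma\|t\|_1\ge0.$$
If $f\le\delta/100$, then (B.2)–(B.4) give
$$\langle G,x-x^*\rangle\ge-2f^2-2f\delta\|s\|_2+\tfrac14\delta^2\|s\|_2^2\ge-6f^2.$$
If $f>\delta/100$, then (B.3) gives $\langle G,x-x^*\rangle\ge-402f^2$. These two bounds prove (iii) whenever $f\le\vartheta^3/20000$.

For larger $f$, we have $\delta\|s\|_2\le2\delta\le\vartheta f$, and so $\|(Ah^k)_k\|_2\le2f+\phi\|h\|_2$. Lemma 4.1(a), Cauchy–Schwarz and the bound $\phi\ge\frac12\min\{\kappa,\|h\|_2\}$ yield
$$\langle G_h,h\rangle\ge-3\vartheta f\|h\|_2+\tfrac14\min\{\kappa,\|h\|_2\}\,\|h\|_2^2.$$
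If $\|h\|_2\le\kappa$, minimizing over $\|h\|_2$ shows that the right side is at least $-4(\vartheta f)^{3/2}$. If $\|h\|_2>\kappa$, then $f\le3\kappa\|h\|_2$, and the right side is nonnegative because $\vartheta\le1/36$. ∎

Consider a sequence of queries to $G$. Call a coordinate *revealed* once some answer has been nonzero in it. Call the sequence *zero-respecting* if each query vanishes on all coordinates not yet revealed.

**Lemma B.2.** *After fewer than $Nm/3$ zero-respecting queries, some $u_k$ is still unrevealed.*

*Proof.* Let $\ell_k$ be the largest revealed index in $h^k$, or $0$ if there is none. By Lemma 4.1(b), a query raises $\ell_k$ by at most one.

Suppose that $u_k$ is unrevealed and $\ell_k\le m$. Then $a_k=1$ and $\langle v,h^k\rangle=0$. If $t_k\ne0$, then $\Sigma_k<2$, so $s_k=1$ and $\Gamma=0$. In either case the query does not reveal $u_k$.

Suppose next that three coordinates $u_j$ with $j<k$ are unrevealed. Then $\Sigma_k\ge3$ and $s_k=0$, at this query and at all earlier ones. So $\ell_k$ stays zero.

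Consequently, $\min\{\ell_k,m\}$ can increase only if $u_k$ is among the first three unrevealed coordinates of $u$. The sum $\sum_k\min\{\ell_k,m\}$ thus grows by at most three per query. It must reach $Nm$ before all of $u$ is revealed. ∎

### B.3 Proof of Theorem 4.2

Translate so that $z_0=0$, and choose
$$\vartheta=\frac\theta{36\,C_0^{1/3}},\qquad\mu=\frac{L_2}{C_0},\qquad r=\frac2\delta\sqrt{\frac\epsilon\mu},\qquad\kappa=\frac{L_1}{L_2r},\qquad N=\Big\lfloor\Big(\frac D{4r}\Big)^p\Big\rfloor.$$
For large $\mathcal R$ and $\mathcal K$, we have $N\ge1$ and $\kappa\ge10$. Up to factors depending on $p$ and $\theta$,
$$N\asymp\mathcal R^{p/2},\qquad m\asymp\mathcal K^{1/2+\vartheta/\pi}.$$

**Embedding in $\ell_p^d$.** Let $n=N(n_0+m)$. We use the following theorem of Figiel, Lindenstrauss and Milman (1977). For $1\le q\le2$, there is a linear map $W:\mathbb R^n\to\mathbb R^{n'}$ with $n'=O(n)$ and
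$$\tfrac12\|g\|_2\le\|Wg\|_q\le\|g\|_2\qquad\text{for all }g.$$

Let $V\in\mathbb R^{n\times Nn_0}$ have orthonormal columns, and let $\xi_1,\dots,\xi_N\in\mathbb R^n$ be Euclidean unit vectors. Put $d=(N+1)n'$. For $z=(z^0,\dots,z^N)\in\mathbb R^d$, define
$$\Pi z=\big(V^\top W^\top z^0,\ (\langle\xi_k,W^\top z^k\rangle)_{k=1}^N\big),\qquad F(z)=\mu r^2\,\Pi^\top G(\Pi z/r).$$
Then $\frac12\|g\|_*\le\|\Pi^\top g\|_q\le\|g\|_*$. By duality, $\Pi$ has norm at most one, and $rx^*$ has a preimage $z^*$ with $\|z^*\|_p\le4rN^{1/p}\le D$.

Lemma B.1(i) gives Assumption 2, since $\mu C_0=L_2$ and $\mu rC_0\kappa=L_1$. We have $F(z^*)=0$, and Lemma B.1(iii) gives
$$\langle F(z),z-z^*\rangle\ge-12\,\vartheta^{3/2}\mu^{-1/2}\|F(z)\|_q^{3/2}\ge-\frac\rho2\|F(z)\|_q^{3/2}.$$
Both assumptions thus hold for every choice of $V$ and the $\xi_k$.

**The resisting oracle.** Consider a method that makes fewer than $Nm/3$ queries, and treat its output as one more query. Each coordinate of $(h,u)$ corresponds to a column of $V$ or to one of the $\xi_k$. We choose that vector only when the coordinate is revealed.

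At a query $z$, set the unrevealed coordinates of $\Pi z$ to zero and evaluate $G(\Pi z/r)$. For each newly revealed coordinate, belonging to block $k$, choose its unit vector orthogonal to $W^\top z^k$ for this query and all earlier ones. If it is a column of $V$, also make it orthogonal to the columns already chosen. This determines $F(z)$. After the last query, choose all remaining vectors in the same way. The value of $n$ leaves room for every choice.

All answers are consistent with the final operator, and the induced queries to $G$ are zero-respecting. By Lemma B.2, the output has some $u_k=0$. Lemma B.1(ii) then gives
$$\|F(z_{\rm out})\|_q\ge\tfrac12\mu r^2\delta^2=2\epsilon.$$
At least $Nm/3$ evaluations are therefore necessary. This proves the theorem with $c_p=1/(36\pi C_0^{1/3})$. ∎
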